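# Limit laws of plug-in estimates for distortion risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error of the empirical plug-in estimate of a distortion risk measure for i.i.d. data, jointly at proportional sample sizes. Neither the distortion function nor the underlying distribution is assumed to be smooth. When the extreme quantiles do not contribute, we determine all nondegenerate limits. They are integrals of a power $\alpha\ge0$ of the positive and negative parts of a Kiefer process, the norming is regularly varying with index $-\alpha/2$, and every such limit occurs. Smirnov's laws for quantiles and Stigler's laws for trimmed means are special cases. Assuming only that the risk is finite, we also give a necessary and sufficient condition for a Brownian limit. For every $\beta\in(0,1)$ we exhibit Hölder-$\beta$ distortion functions with non-normal limits at rate $n^{-\beta/2}$, which answers a question of Zähle.

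**Key words and phrases.** Distortion risk measure, L-statistic, domain of attraction, invariance principle, self-similarity, Wiener chaos

**MSC subject classification.** 60F05, 62G30, 62G20, 91G70

## 1 Introduction

A distortion function is a nondecreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We write $\bar g:=1-g$. The associated risk measure assigns to a distribution function (df) $F$ the number
$$\rho_g(F):=\int_{-\infty}^0g(F(x))\,dx-\int_0^\infty\bar g(F(x))\,dx. \tag{1}$$
Its domain $\mathbb F_g$ consists of all df for which both integrals are finite. Let $F_n$ be the empirical df of i.i.d. observations $X_1,\dots,X_n$ from $F\in\mathbb F_g$. We are interested in the error
$$\Delta_n:=\rho_g(F_n)-\rho_g(F).$$
Up to its sign, $\rho_g(F_n)$ is the L-statistic whose weights are the increments of $g$.

Zähle [18] bounded $\Delta_n$ almost surely. For Hölder-$\beta$-continuous $g$ and sufficiently light tails, his bound has order $n^{-\beta r}$ for every $r<1/2$. In Remark 3.6 he notes that a corresponding limit theorem is missing for $\beta<1$, and that it is therefore unclear whether the exponent is sharp. This leads to a general question: which rates and which limit laws are possible when nothing is known about the regularity of $g$ and $F$?

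Two classical cases are understood. For a sample quantile, Smirnov [16] found four types of limit laws and their domains of attraction. For the trimmed mean, Stigler [17] found the limit under every $F$. For L-statistics generated by a sufficiently regular score function that is regularly varying at the endpoints, Mason and Shorack [14] characterized asymptotic normality, with free centering, and described the subsequential limits. Sufficient conditions for normality are given in [9, 15], and for risk measures in [1, 8, 10]. In particular, [10] covers concave $g$ with unbounded derivative. These sufficient conditions require regularity of $g$ or of the quantile function at each level. The directional delta method [4, 5] allows kinks, but it only produces functionals that are homogeneous of degree one. We know of no earlier classification that allows $g$ and the quantile function to be arbitrarily singular at the same levels.

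In this article we follow Lamperti [12] and consider the error jointly at proportional sample sizes. That is, we study the relation
$$\big(\Delta_{\lfloor nt\rfloor}/a_n\big)_{t>0}\longrightarrow(Y(t))_{t>0}\quad\text{in finite-dimensional distributions}, \tag{2}$$
where $a_n>0$ is arbitrary and no $Y(t)$ is almost surely constant. Let $K$ be the Kiefer process, that is, the continuous centered Gaussian process with covariance $(t\wedge t')(u\wedge v-uv)$. Our main result says that, if the extreme quantiles do not contribute, then the possible limits are exactly the processes
$$Y(t)=t^{-\alpha}\Big(\int K(t,u)_+^\alpha\,m_+(du)-\int K(t,u)_-^\alpha\,m_-(du)\Big). \tag{3}$$
Here $\alpha\ge0$, and $m_\pm$ are finite measures with compact support in $(0,1)$, not both zero. We use the conventions $y_\pm:=\max\{\pm y,0\}$ and $0^0:=0$. We also characterize, for every $g$ and every $F\in\mathbb F_g$, when (2) holds with $Y(t)=W(t)/t$ for a standard Brownian motion $W$.

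The main obstacle is that the law of $Y$ does not determine the local shape of $(g,F)$. Convergence of types shows that $Y$ is self-similar in law, but the functional of $K$ that represents $Y$ could still oscillate from one scale to the next. We remove such oscillations by combining a recurrence argument with the Wiener chaos expansion and a Fourier argument. In the passage from $F_n$ to $K$, monotonicity takes the place of differentiability.

Section 2 states the results, Section 3 gives examples and answers the question from [18], and Section 4 contains the proofs. The Appendix lists the known results that we use.

## 2 Limit laws of $\rho_g(F_n)$

Throughout, $F\in\mathbb F_g$, and $Z$ is a standard normal variable with density $\varphi$. We write $X_i=F^\leftarrow(U_i)$, where $F^\leftarrow$ is the left-continuous inverse of $F$ and the $U_i$ are i.i.d. uniform variables with empirical df $G_n$. Let $\mu$ be the image under $F$ of Lebesgue measure on $\{0<F<1\}$. This is the Stieltjes measure of $F^\leftarrow$ on $(0,1)$, and
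$$\Delta_n=\int\big(g(G_n(u))-g(u)\big)\,\mu(du). \tag{4}$$

We call the pair $(g,F)$ *trimmed* if there is some $\kappa\in(0,1/4)$ such that

- $g=0$ on $[0,2\kappa]$, or $\mu((0,\kappa))=0$; and
- $g=1$ on $[1-2\kappa,1]$, or $\mu((1-\kappa,1))=0$.

We then set $J:=[\kappa,1-\kappa]$. The Value-at-Risk and trimmed means give trimmed pairs for every $F$. If $F$ has bounded support with atoms at both ends, as for a claim subject to a deductible and a limit, then $(g,F)$ is trimmed for every $g$.

To treat other pairs we need some notation. Set
$$w(u):=\sqrt{u(1-u)},\qquad s(u):=\tfrac12\log\frac u{1-u},\qquad r(u,v):=\frac{u\wedge v-uv}{w(u)w(v)}=e^{-|s(u)-s(v)|}.$$
For bounded measurable $f$ with compact support in $(0,1)$, define a seminorm by
$$\|f\|^2:=\iint f(u)f(v)\,r(u,v)\,\mu(du)\mu(dv).$$
Let $[y]_c$ denote $y$ truncated to $[-c,c]$. The increment of $g$ over $z$ standard deviations of $G_n(u)$, suitably truncated, is
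$$d_{n,z}(u):=d_n(u,z):=\Big(g\big(u+w(u)[z/\sqrt n]_{w(u)}\big)-g(u)\Big)\mathbb 1_{[1/n,1-1/n]}(u).$$
The first argument of $g$ lies between $u^2$ and $1-(1-u)^2$. The extreme levels enter through
$$c_n:=\int_{(1-1/n,1)}\bar g\,d\mu-\int_{(0,1/n)}g\,d\mu,$$
$$e_n(L):=g\big(\tfrac Ln\big)\,\mu\big(\big[\tfrac1{Ln},\tfrac Ln\big]\big)+\bar g\big(1-\tfrac Ln\big)\,\mu\big(\big[1-\tfrac Ln,1-\tfrac1{Ln}\big]\big).$$
For a sequence $a_n>0$ and a Borel set $I\subset(0,1)$, consider the following conditions on extremes, linearity and bias:

- **(E)** $e_n(L)=o(a_n)$ for every $L\in\mathbb N$.
- **(L$_I$)** $\|(d_{n,z}-z\,d_{n,1})\mathbb 1_I\|=o(a_n)$ for every $z\in\mathbb R$.
- **(B$_I$)** $c_n+\int_I\mathbb E[d_n(u,Z)]\,\mu(du)=o(a_n)$.

We say that $(g,F)$ has *linear tails* relative to $(a_n)$ if all three hold with $I=(0,1)\setminus J$, for some $J=[\kappa,1-\kappa]$ with $\kappa\in(0,1/4)$. A trimmed pair has linear tails relative to every $(a_n)$, because the three left-hand sides vanish for large $n$.

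**Theorem 2.1 (Possible limits)** *Suppose that*

*(i) relation (2) holds, and no $Y(t)$ is almost surely constant,*

*(ii) $(g,F)$ is trimmed or, more generally, has linear tails relative to $(a_n)$.*

*Then $(a_n)$ is regularly varying with index $-\alpha/2$ for some $\alpha\ge0$. Moreover, there are finite measures $m_\pm$ on $J$ and a number $\sigma\ge0$ such that $Y$ has the finite-dimensional distributions of the process (3) plus $\sigma W(t)/t$, with $W$ independent of $K$. One can take $\sigma=0$ if $\alpha\ne1$ or if $(g,F)$ is trimmed.*

The next theorem shows that the list (3) cannot be shortened. It also identifies the domains of attraction when all layers of the position are considered together. For $v\in(0,1]$, let $\Delta_n^v$ be the integral (4) restricted to $(0,v)$. Thus $\Delta_n^1=\Delta_n$, and for $v<1$ we obtain the estimation error for the position $X_1\wedge F^\leftarrow(v)$.

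**Theorem 2.2 (Domains of attraction)** *For a trimmed pair $(g,F)$ and $a_n>0$, the following are equivalent.*

*(a) There are $\alpha\ge0$ and finite measures $m_\pm$ on $J$, not both zero, such that for every $z>0$*
$$a_n^{-1}\big|g(u\pm z/\sqrt n)-g(u)\big|\,\mu(du)\longrightarrow z^\alpha m_\pm(du)\quad\text{weakly on }J. \tag{5}$$

*(b) The variables $\Delta^v_{\lfloor nt\rfloor}/a_n$ converge in finite-dimensional distributions, for $t>0$ and $v\in(0,1]$ outside a countable subset of $(0,1)$, and none of the limits with $v=1$ is almost surely constant.*

*In this case (2) holds with the limit (3). Conversely, let $\alpha\ge0$, and let $m_\pm$ be finite measures with compact support in $(0,1)$, not both zero. Then (5) holds for some trimmed pair with càdlàg $g$ and some $(a_n)$.*

For the Brownian limit we need neither a tail assumption nor layers.

**Theorem 2.3 (Brownian limit)** *Let $g$ be any distortion function, $F\in\mathbb F_g$ and $a_n>0$. The following are equivalent.*

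*(a) Relation (2) holds with $Y(t)=W(t)/t$.*

*(b) $\|d_{n,1}\|/a_n\to1$, and (E), (L$_I$), (B$_I$) hold with $I=(0,1)$.*

*If $g$ is concave, they are also equivalent to*

*(c) $\Delta_n/a_n$ converges in law to $Z$.*

**Remark 2.4** Some tail assumption is needed in Theorem 2.1, since for $g(u)=u$ stable limits occur. The proof of Theorem 2.1 also makes essential use of the joint law at different sample sizes. We do not decide whether convergence in law of $\Delta_n/a_n$ alone can produce further limits for trimmed pairs. ◇

**Remark 2.5** If $\alpha\ne1$, then $Y(1)$ in (3) is not normal. For $\alpha<1$ we have $|Y(1)|\le C\sup_u|K(1,u)|^\alpha$, so the tails are too light. For $\alpha>1$ and, say, $m_+\neq0$, they are too heavy. Indeed, the Cameron–Martin formula gives $\mathbb P(\min_JK(1,\cdot)>x)\ge e^{-Cx^2}$ for large $x$. ◇

## 3 Examples

### 3.1 Classical cases and linear tails

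**Example 3.1** For $m_\pm=c_\pm\delta_p$, the laws of $Y(1)$ are Smirnov's four types. They correspond to $\alpha>0$ with $c_-=0$, with $c_+=0$ or with $c_+c_->0$, and to $\alpha=0$. For the trimmed mean, $g$ is the uniform df on an interval $[p,q]\subset(0,1)$. Whenever $\mu([p,q])>0$, relation (5) holds with $a_n=n^{-1/2}$, $\alpha=1$ and
$$m_+=(q-p)^{-1}\mu|_{[p,q)},\qquad m_-=(q-p)^{-1}\mu|_{(p,q]}.$$
This gives Stigler's limit. ◇

**Example 3.2** Let $\beta\in(1/2,1]$ and $\int(F(1-F))^{\beta-1/2}dx<\infty$. Suppose that $g$ is continuous at $0$ and $1$, and continuously differentiable on $(0,2\kappa]\cup[1-2\kappa,1)$ with $g'\le Cw^{2\beta-2}$. In between, $g$ is arbitrary. Outside $J$ we have
$$\sqrt n\,d_n(u,z)\to z\,g'(u)w(u),\qquad\sqrt n\,|d_n(u,z)|\le C|z|\,w(u)^{2\beta-1}.$$
The function $w^{2\beta-1}$ is $\mu$-integrable. Moreover, $\sqrt n\,|c_n|$ and $\sqrt n\,e_n(L)$ are bounded by multiples of its integral over shrinking neighborhoods of $0$ and $1$. By dominated convergence, $(g,F)$ has linear tails whenever $\liminf\sqrt n\,a_n>0$. The assumption on $g$ covers the tails of the Average Value-at-Risk, of the Wang transform and of $g(u)=u^\beta$. ◇

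### 3.2 Hölder continuous distortion functions

Let $\beta\in(0,1)$. If $g$ is Hölder-$\beta$-continuous and $(g,F)$ is trimmed, then $\Delta_n=O_{\mathbb P}(n^{-\beta/2})$ by (4). Hence $\alpha\ge\beta$ in Theorem 2.1. The next two examples have $\alpha=\beta$ and bounded support. So the exponent $\beta/2$ approached in [18, Theorem 3.5] cannot be improved. By Remark 2.5, for trimmed pairs a limit in (2) at this rate is never normal.

**Example 3.3** Let $F$ be the uniform df on $[0,\frac12]\cup[\frac32,2]$, which is Lipschitz continuous, and let
$$g(u):=\tfrac12+\tfrac12\big[\operatorname{sgn}(2u-1)\,|4u-2|^\beta\big]_1.$$
Then $\mu$ is Lebesgue measure plus $\delta_{1/2}$. With $a_n=n^{-\beta/2}$, the Lebesgue part contributes $O(n^{-1/2}/a_n)\to0$ to (5). Hence $n^{\beta/2}\Delta_n$ converges in law to $\frac12\operatorname{sgn}(Z)|2Z|^\beta$. ◇

**Example 3.4** Choose $r_1,r_2\in(0,1)$ with $r_1^\beta+r_2^\beta=1$ and $\log r_1/\log r_2$ irrational. Construct a Cantor set in $[\frac14,\frac34]$ by repeatedly keeping the left and right pieces of relative lengths $r_1$ and $r_2$. Let $\mu$ be the self-similar probability measure with weights $r_1^\beta,r_2^\beta$. Let both $g$ and $F^\leftarrow$ be its df, which is Hölder-$\beta$-continuous. The function $N(\varepsilon):=\mu\otimes\mu\{0<v-u\le\varepsilon\}$ satisfies
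$$N(\varepsilon)=r_1^{2\beta}N(\varepsilon/r_1)+r_2^{2\beta}N(\varepsilon/r_2)+R(\varepsilon),$$
where $R\not\equiv0$ is bounded, nondecreasing and zero near $0$. The key renewal theorem, used as in [11], gives $N(\varepsilon)\sim c\,\varepsilon^\beta$ with $c>0$. For small $\varepsilon$, a piece of relative length $\varrho$ contributes $\varrho^{2\beta}N(\varepsilon/\varrho)\sim c\varrho^\beta\varepsilon^\beta$. So (5) holds with $m_\pm=c\mu$, and
$$n^{\beta/2}\Delta_n\longrightarrow c\int\operatorname{sgn}(B(u))\,|B(u)|^\beta\,dg(u)$$
in law, where $B=K(1,\cdot)$ is a Brownian bridge. ◇

## 4 Proof of main theorems

The letters $c,C$ denote positive constants that may change from line to line. We repeatedly use that $\|f\|\le\int|f|\,d\mu$, and that $0\le f\le f'$ implies $\|f\|\le\|f'\|$.

### 4.1 Reduction to a Gaussian functional

Set $\xi_t(u):=K(t,u)/(\sqrt t\,w(u))$ and $\xi:=\xi_1$. Then
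$$\mathbb E[\xi_t(u)\xi_{t'}(v)]=\sqrt{t/t'}\;r(u,v),\qquad t\le t'.$$
In the variable $s=s(u)$, each $\xi_t$ is a stationary Ornstein–Uhlenbeck process. Define
$$\Phi_n(x):=c_n+\int d_n(u,x(u))\,\mu(du),\qquad D_{n,z}:=d_{n,z}-d_{n,-z}\quad(z>0).$$

**Lemma 4.1** *Suppose that (E) holds and that one of the sequences $(\Delta_n/a_n)$, $(\Phi_n(\xi)/a_n)$ is tight. Given $0<t_1<\dots<t_k$, the sample and $K$ can be coupled for each $n$ so that*
$$\Delta_m-\Phi_m(\xi_m)=o_{\mathbb P}(a_m)\quad\text{for }m=\lfloor nt_1\rfloor,\dots,\lfloor nt_k\rfloor.$$

**Proof** Let $\zeta_m(u):=\sqrt m\,(G_m(u)-u)/w(u)$. Apply Theorem A.1 independently to the $k$ blocks of observations between consecutive sample sizes, and add up the blocks. This gives a coupling with
$$\sup_{1/m\le u\le1-1/m}(mw(u)^2)^{1/8}\,|\zeta_m(u)-\xi_m(u)|=O_{\mathbb P}(1) \tag{6}$$
for each of the $k$ values of $m$.

By (E) there are integers $L_m\to\infty$ with $L_m=o(m)$ and $e_m(2L_m)=o(a_m)$. Let $I_m:=[L_m/m,1-L_m/m]$, and let $\Phi_m'$ be $\Phi_m$ with the integral restricted to $I_m$. Then $|\Phi_m-\Phi_m'|\le e_m(2L_m)$.

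With probability tending to one, all of $U_1,\dots,U_m$ lie in $[1/(L_mm),1-1/(L_mm)]$, and $|G_m(u)-u|\le w(u)^2$ on $I_m$. The second assertion follows from the maximal inequality for the reverse martingale $G_m(u)/u$,
$$\mathbb P\Big(\sup_{u\ge a}|G_m(u)/u-1|>\tfrac12\Big)\le\frac4{ma},$$
and its mirror image. On this event the truncation in $d_m(u,\zeta_m(u))$ is inactive on $I_m$, and (4) gives $|\Delta_m-\Phi'_m(\zeta_m)|\le e_m(2L_m)$.

It remains to replace $\zeta_m$ by $\xi_m$. Let $S:=s(1-L_m/m)$. Since $w=1/(2\cosh s)$, we have $mw^2\ge L_me^{2(S-|s|)}/4$ on $I_m$. So (6) shows that, with probability tending to one,
$$|\zeta_m-\xi_m|\le h_m:=L_m^{-1/16}\big(e^{-|s-S|/4}+e^{-|s+S|/4}\big)\quad\text{on }I_m.$$
The Cameron–Martin norm of $h_m$ tends to zero. Hence the total variation distance between the laws of $\xi+h_m$ and $\xi-h_m$ tends to zero. The functional $\chi_m:=\arctan(\Phi_m'/a_m)$ is bounded and nondecreasing. On the last event it therefore satisfies
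$$|\chi_m(\zeta_m)-\chi_m(\xi_m)|\le\chi_m(\xi_m+h_m)-\chi_m(\xi_m-h_m).$$
The right-hand side is nonnegative and its expectation tends to zero. Tightness allows us to remove the arctangent. □

**Lemma 4.2** *If $(\Phi_n(\xi)/a_n)$ is tight, then $\|D_{n,1}\|=O(a_n)$.*

**Proof** Let $f:=D_{n,1}$ and suppose $N:=\|f\|>0$. The function
$$h(u):=N^{-1}\int r(u,v)f(v)\,\mu(dv)$$
takes values in $[0,1]$, has Cameron–Martin norm one, and satisfies $\int fh\,d\mu=N$. Set $\tilde d(u,z):=d_n(u,[z]_1)$ and
$$T:=\int\big(\tilde d(u,\xi(u)+h(u))-\tilde d(u,\xi(u))\big)\,\mu(du).$$
Then $0\le T\le\Phi_n(\xi+h)-\Phi_n(\xi)$. The Stieltjes measure of $\tilde d(u,\cdot)$ has mass $f(u)$ and is carried by $[-1,1]$. Hence $\mathbb E[T]\ge\varphi(2)\int fh\,d\mu=\varphi(2)N$. By (14) in the Appendix, $\operatorname{Var}(T)\le N^2$. The Paley–Zygmund inequality gives $\mathbb P(T\ge cN)\ge c$ with an absolute constant $c$.

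Suppose $N/a_n\to\infty$ along a subsequence. Then $\Phi_n(\xi)/N\to0$ in probability. The density of the law of $\xi+h$ with respect to that of $\xi$ has second moment $e$, so also $\Phi_n(\xi+h)/N\to0$ in probability. This contradicts the lower bound on $T$. □

Let $H_k$ be the orthonormal Hermite polynomials, and set $f_{n,k}(u):=\mathbb E[d_n(u,Z)H_k(Z)]$. For $k\ge1$, the component of $\Phi_n(\xi)$ in the $k$th Wiener chaos is $\int f_{n,k}H_k(\xi)\,d\mu$. Its variance is $\|f_{n,k}\|_k^2$, where $\|\cdot\|_k$ is defined like $\|\cdot\|$ with $r^k$ in place of $r$. The kernel $e^{-k|s|}$ has spectral density $k/(\pi(k^2+y^2))$, so
$$k^{-1}\|f\|^2\le\|f\|_k^2\le k\|f\|^2. \tag{7}$$

**Lemma 4.3** *Suppose that (E) holds, that $\|D_{n,1}\|=O(a_n)$, and that*
$$a_m\le C(n/m)^Ca_n\quad\text{for all }m\le n. \tag{8}$$
*Then, for $n\ge8$, $z\ge1$ and $l\ge0$,*
$$\|D_{n,z}\|\le Cz^Ca_n,\qquad\sum_{k>l}\|f_{n,k}\|_k^2\le\varepsilon_l\,a_n^2, \tag{9}$$
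*with finite constants $\varepsilon_l\to0$. The same bounds hold with $d_n$ replaced by $d_n\mathbb 1_I$. The squares of $(\Phi_n(\xi)-\mathbb E[\Phi_n(\xi)])/a_n$ are uniformly integrable.*

**Proof** Let $m:=\max\{8,\lfloor n/z^2\rfloor\}$, so that $1\le n/m\le2z^2$. On $[1/m,1-1/m]$ we have $D_{n,z}\le D_{m,1}$ if $m>8$, and $D_{n,z}\le1$ if $m=8$. In both cases this part of $D_{n,z}$ has seminorm at most $Ca_m$.

Cover the rest of $[1/n,1-1/n]$ by the intervals $[1/(2k),1/k]$ and their mirror images, where $k=m,2m,4m,\dots$ and $k<n$. The integral of $D_{n,z}$ over such a pair of intervals is at most $e_k(2)\le Ca_k$. Summation and (8) give the first bound in (9).

Let $\Pi_l$ be the projection onto the span of the $H_k$, $k>l$, in $L^2(\varphi)$, and let $\sigma_l(u)$ be the norm of $\Pi_ld_n(u,\cdot)$. By the Cauchy–Schwarz inequality and $r^k\le r$, the sum in (9) is at most $\|\sigma_l\|^2$. Up to a constant and a null set, $d_n(u,\cdot)$ is a mixture of the steps $\mathbb 1_{(y,\infty)}$. The mixing measure gives $(-j,j)$ mass at most $D_{n,j}(u)$. Hence
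$$\sigma_l\le\sum_{j\ge1}\eta_{j,l}D_{n,j},\qquad\eta_{j,l}:=\sup_{j-1\le|y|\le j}\|\Pi_l\mathbb 1_{(y,\infty)}\|_{L^2(\varphi)}\le\mathbb P(Z>j-1)^{1/2}.$$
For fixed $j$, compactness gives $\eta_{j,l}\to0$ as $l\to\infty$. So the second bound follows from the first by dominated convergence. Both arguments remain valid after multiplication by $\mathbb 1_I$.

Finally, the sum of the chaos components of orders $1,\dots,l$ is $O(a_n)$ in $L^4$ for each $l$. Together with (9), this gives uniform integrability. □

**Lemma 4.4** *In the setting of Lemma 4.3, suppose also that (L$_I$) and (B$_I$) hold. Then*
$$c_n+\int_Id_n(u,\xi(u))\,\mu(du)=\int_Id_{n,1}\,\xi\,d\mu+o(a_n)\quad\text{in }L^2.$$
*Moreover, for $t>0$ and $m=\lfloor nt\rfloor$,*
$$\|(d_{m,1}-t^{-1/2}d_{n,1})\mathbb 1_I\|=o(a_m+a_n).$$

**Proof** By (L$_I$), (9) and dominated convergence,
$$\mathbb E\big[\|(d_{n,Z}-Zd_{n,1})\mathbb 1_I\|\,|H_k(Z)|\big]=o(a_n).$$
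By (7), each chaos component of order $k\ge1$ of the remainder in the first assertion is therefore $o(a_n)$. The high orders are controlled by (9), and the mean by (B$_I$).

For the second assertion let $t\le1$. On $[1/m,1-1/m]$ we have $d_{m,1}=d_{n,z_n}$ with $z_n=\sqrt{n/m}$. Outside this interval the integral of $d_{n,z_n}$ is at most $e_n(L)$ for a fixed $L$. By monotonicity in $z$, condition (L$_I$) holds locally uniformly in $z$, and the assertion follows. For $t>1$, interchange $m$ and $n$. □

### 4.2 Proof of Theorem 2.1

By convergence of types, $a_{\lfloor nt\rfloor}/a_n$ has a limit in $(0,\infty)$ for every $t>0$. By Theorem A.3, $(a_n)$ is regularly varying with some real index $-\alpha/2$, and (8) holds. So Lemmas 4.1–4.4 apply, with $I=(0,1)\setminus J$. Replacing $n$ by $cn$ in (2) gives
$$(c^{\alpha/2}Y(ct))_{t>0}\overset d=(Y(t))_{t>0} \tag{10}$$
for positive integers $c$, and hence for positive rationals.

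**Step 1: a representation of $Y$.** For a pair $M=(M^+,M^-)$ of Radon measures on $J\times[0,\infty)$ and $x\in C(J)$, set
$$\Psi_M(x):=M^+\{(u,z):z<x(u)\}-M^-\{(u,z):z<-x(u)\}.$$
Suppose $M_n\to M$ vaguely and $x_n\to x$ uniformly. Then $\Psi_{M_n}(x_n)\to\Psi_M(x)$, provided $M^\pm$ does not charge the graph of $\pm x$. By Fubini's theorem, this proviso holds almost surely for $x=c\,\xi_t$, $c>0$. We refer to this as the *continuity property*.

Let $M_n^\pm(du,dz)$ be $a_n^{-1}\mu(du)$ times the Stieltjes measure of $z\mapsto|d_n(u,\pm z)|$, where a jump at $0+$ counts as mass at $0$. For $u\in J$ and large $m,n$ we have $d_m(u,z)=d_n(u,z\sqrt{n/m})$. Thus, almost surely,
$$a_n^{-1}\int_Jd_m(u,\xi_m(u))\,\mu(du)=\Psi_{M_n}\big(\sqrt{n/m}\;\xi_m\big). \tag{11}$$
Since $r$ is bounded away from zero on $J\times J$, (9) gives $M_n^\pm(J\times[0,z])\le C(1+z)^C$.

By Lemma 4.4, for $m=\lfloor nt\rfloor$ the remaining part of $\Phi_m(\xi_m)/a_n$ equals
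$$t^{-1/2}a_n^{-1}\int_Id_{n,1}\,\xi_m\,d\mu+o_{\mathbb P}(1).$$
For $u<\kappa$ and $v\in J$ we have $r(u,v)=r(u,\kappa)r(\kappa,v)$, and similarly at the upper end. Gaussian regression therefore gives
$$a_n^{-1}\int_Id_{n,1}\,\xi_t\,d\mu=\lambda_n\xi_t(\kappa)+\lambda_n'\xi_t(1-\kappa)+\sigma_nW_n(t)/\sqrt t,$$
where $W_n$ is a Brownian motion independent of $K$ restricted to $u\in J$. The coefficients are nonnegative and bounded. In the trimmed case they are zero.

Pass to a subsequence along which $M_n$ and the coefficients converge. A term $\lambda x(\kappa)$ is absorbed into $\Psi_M(x)$ by adding $\lambda\,\delta_\kappa\otimes dz$ to both $M^+$ and $M^-$, and likewise at $1-\kappa$. Since $(\xi_{nt})_t\overset d=(\xi_t)_t$, Lemma 4.1 and the continuity property yield
$$(Y(t))_{t>0}\overset d=\big(\Psi_M(\xi_t/\sqrt t)+\sigma W(t)/t\big)_{t>0}, \tag{12}$$
where $M$ has polynomial growth in $z$ and $W$ is independent of $K$. In particular, $Y$ has finite variances and is continuous in probability. So (10) holds for all $c>0$.

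**Step 2: the chaos expansion.** For measures $\nu,\nu'$ on $J$, define the bilinear form
$$\langle\nu,\nu'\rangle_k:=\iint r(u,v)^k\,\nu(du)\nu'(dv).$$
Let $\mathcal H_k$ be the Hilbert space generated by the real measures under this form. As $r^k$ is continuous and $J$ is compact, weak convergence with bounded total variation implies convergence in $\mathcal H_k$.

We have $\mathbb E[\mathbb 1_{\{Z>z\}}H_k(Z)]=k^{-1/2}\varphi(z)H_{k-1}(z)$. So the $k$th chaos component of $\Psi_M(\xi)$ is $\int H_k(\xi)\,dV_k(M)$, where
$$V_k(M)(du):=k^{-1/2}\int_{[0,\infty)}\varphi(z)H_{k-1}(z)\,\big(M^++(-1)^{k-1}M^-\big)(du,dz).$$
We use this definition for complex $M$ as well.

**Step 3: a recurrent representation.** Define a flow on pairs of measures by
$$M_\tau^\pm(A\times[0,z]):=e^{-\alpha\tau}M^\pm(A\times[0,e^\tau z]),\qquad\tau\in\mathbb R.$$
Then $\Psi_{M_\tau}(x)=e^{-\alpha\tau}\Psi_M(e^\tau x)$. By (10), formula (12) remains true with $(M,\sigma)$ replaced by $(M_\tau,\sigma e^{(1-\alpha)\tau})$. Consequently
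$$\sum_{k\ge1}\langle V_k(M_\tau),V_k(M_\tau)\rangle_k+\sigma^2e^{2(1-\alpha)\tau}=\operatorname{Var}Y(1)\quad\text{for all }\tau.$$
This forces $\sigma=0$ unless $\alpha=1$. Since $V_1(M_\tau)$ is a positive measure, it also bounds $M_\tau^\pm(J\times[0,1])$ uniformly in $\tau$. In other words,
$$M^\pm(J\times[0,z])\le Cz^\alpha\quad\text{for all }z>0. \tag{13}$$
If $\alpha<0$, then $M=0$ and $\sigma=0$, which is excluded. So $\alpha\ge0$.

The pairs satisfying (13) with this constant form a compact metrizable space in the vague topology. The flow acts continuously on it, and the maps $M\mapsto V_k(M)\in\mathcal H_k$ and $M\mapsto\mathbb E[\Psi_M(\xi)]$ are continuous. By the continuity property, (12) holds for every point in the orbit closure of $M$. By Theorem A.4, this closure contains a recurrent point. We may therefore assume that
$$M_{\tau_j}\to M\quad\text{for some sequence }\tau_j\to\infty.$$
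From now on we write $V_k(\tau):=V_k(M_\tau)$.

**Step 4: separating the chaoses.** By (10), the process $e^{-\alpha\tau}Y(e^{-2\tau})$ is stationary. Its covariance at $\tau\le\tau'$ equals
$$\sum_{k\ge1}e^{-k(\tau'-\tau)}\langle V_k(\tau),V_k(\tau')\rangle_k+\sigma^2e^{-(\tau'-\tau)}.$$
Fix $\theta\in\mathbb R$ and set
$$E_k(\tau,\tau'):=\langle V_k(\tau+\theta),V_k(\tau'+\theta)\rangle_k-\langle V_k(\tau),V_k(\tau')\rangle_k.$$
These functions are bounded uniformly in $k$, and
$$\sum_{k\ge1}e^{-k(\tau'-\tau)}E_k(\tau,\tau')=0\quad\text{for }\tau\le\tau'.$$
Suppose that $E_1,\dots,E_{k-1}$ vanish on $\mathbb R^2$. For fixed $\tau,\tau'$ we then get $E_k(\tau,\tau'+\tau_j)=O(e^{-\tau_j})$. By recurrence, the left-hand side tends to $E_k(\tau,\tau')$. By induction, every $E_k$ vanishes identically.

Hence $\langle V_k(\tau),V_k(\tau')\rangle_k$ depends only on $\tau'-\tau$. In particular, the uniform distance between the translates $V_k(a+\cdot)$ and $V_k(b+\cdot)$ equals the distance between $V_k(a)$ and $V_k(b)$. The range of $V_k$ is relatively compact in $\mathcal H_k$, so $V_k$ is almost periodic. Let
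$$v_k(\omega):=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega\tau}V_k(\tau)\,d\tau$$
be its Fourier–Bohr coefficients, in the complexification of $\mathcal H_k$. Write the *bilinear* expression $\langle v_k(\omega),v_k(\omega)\rangle_k$ as a double mean, and shift both variables by $\theta$. This shows that the expression is unchanged under multiplication by $e^{2i\omega\theta}$. Thus
$$\langle v_k(\omega),v_k(\omega)\rangle_k=0\quad\text{for all }k\ge1\text{ and }\omega\ne0.$$

**Step 5: excluding oscillations.** Fix $\omega\in\mathbb R$. The total variations of the averages $T^{-1}\int_0^Te^{-i\omega\tau}M_\tau\,d\tau$ satisfy (13). So the averages have a vague limit point $N$ as $T\to\infty$. It satisfies $V_k(N)=v_k(\omega)$ and $N_\theta=e^{i\omega\theta}N$. With $p:=\alpha+i\omega$, the last identity means that
$$N^\pm(A\times[0,z])=z^p\,\nu^\pm(A),\qquad z>0,$$
for some complex measures $\nu^\pm$ on $J$.

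We claim that $\nu^\pm=0$ if $\omega\ne0$. For $\alpha=0$ this is clear, because the left-hand side converges as $z\downarrow0$. For $\alpha>0$ we have
$$v_k(\omega)=\gamma_k\big(\nu^++(-1)^{k-1}\nu^-\big),\qquad\gamma_k:=\frac p{\sqrt k}\int_0^\infty\varphi(z)H_{k-1}(z)z^{p-1}dz.$$
Recall that $\sqrt{j!}\,\varphi H_j=(-1)^j\varphi^{(j)}$. Integration by parts for large $\operatorname{Re}p$ and analytic continuation give
$$\int_0^\infty(-1)^j\varphi^{(j)}(z)z^{p-1}dz=(p-1)\cdots(p-j)\,\frac{2^{(p-j)/2-1}}{\sqrt{2\pi}}\,\Gamma\Big(\frac{p-j}2\Big).$$
As $p$ is not real, no $\gamma_k$ vanishes. By Step 4,
$$\iint e^{-k|s(u)-s(v)|}\,\nu(du)\nu(dv)=0$$
for $\nu=\nu^++\nu^-$ and all odd $k\ge1$, and for $\nu=\nu^+-\nu^-$ and all even $k\ge2$.

In either case, the Weierstrass theorem shows that the image of $\nu\otimes\nu$ under $|s(u)-s(v)|$ is zero. For $\hat\nu(y):=\int e^{iys(u)}\nu(du)$ it follows that
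$$\hat\nu(y)\hat\nu(-y)=\iint\cos\big(y|s(u)-s(v)|\big)\,\nu(du)\nu(dv)=0,\qquad y\in\mathbb R.$$
Since $s(J)$ is compact, $\hat\nu$ is entire. Hence $\hat\nu\equiv0$ and $\nu=0$, which proves the claim.

**Step 6: conclusion.** By Step 5 and Theorem A.4, each $V_k(\tau)$ is constant in $\tau$. Now take $N$ from Step 5 with $\omega=0$. The measures $\nu^\pm$ are then positive, and
$$\Psi_N(x)=\int x_+^\alpha\,d\nu^+-\int x_-^\alpha\,d\nu^-.$$
For every $\tau$, the variables $\Psi_{M_\tau}(\xi)$ and $\Psi_N(\xi)$ have the same chaos components of all orders $k\ge1$. They also have the same mean, because $\mathbb E[\Psi_{M_\tau}(\xi)]=\mathbb E[Y(1)]$ does not depend on $\tau$. So they agree almost surely. With $e^\tau=t^{-1/2}$ we obtain
$$\Psi_M(\xi_t/\sqrt t)=t^{-\alpha/2}\Psi_N(\xi_t)\quad\text{almost surely}.$$
By (12), the theorem holds with $m_\pm:=w^{-\alpha}\nu^\pm$. □

### 4.3 Proof of Theorem 2.2

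We use the measures $M_n$ from Step 1 above. After the change of variable $(u,z)\mapsto(u,zw(u))$, condition (5) says precisely that $M_n\to M$ vaguely, where
$$M^\pm(du\times[0,z])=(zw(u))^\alpha m_\pm(du).$$
Lemma 4.1 and (11) apply, with one and the same coupling, to the restrictions of $\mu$ to the intervals $(0,v)$. Vague convergence of $M_n$ passes to these restrictions for all but countably many $v$.

*(a) implies (b).* By (5) and monotonicity in $z$, we have $a_{\lfloor nt\rfloor}/a_n\to t^{-\alpha/2}$. The continuity property gives joint convergence of the Gaussian functionals (11), and Lemma 4.1 transfers it to $\Delta^v_{\lfloor nt\rfloor}/a_n$. For $v=1$ the limit is (3). It is not constant, since its first chaos component is nonzero.

*(b) implies (a).* As in Section 4.2, $(a_n)$ is regularly varying with index $-\alpha/2\le0$, and $(M_n)$ is vaguely relatively compact with uniform polynomial growth. For a limit point $M$ and $t>0$, define random measures on $J$ by
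$$\Theta^\pm(A):=M^\pm\{(u,z):u\in A,\ z<\pm\xi_t(u)/\sqrt t\}.$$
They are carried by the disjoint sets $\{\xi_t>0\}$ and $\{\xi_t<0\}$. So they form the Jordan decomposition of $\Theta:=\Theta^+-\Theta^-$.

By (b), for any two limit points the processes $v\mapsto\Theta((0,v))$ have the same law on a countable dense set. This determines the law of $\Theta$, and hence of $\Theta^\pm$. So the functions
$$t\mapsto\mathbb E[\Theta^\pm(A)]=\int_{A\times[0,\infty)}\mathbb P(Z>z\sqrt t)\,M^\pm(du,dz)$$
do not depend on the limit point. By differentiation in $t$ and uniqueness of Laplace transforms, they determine $M^\pm$ on $\{z>0\}$, and then also on $\{z=0\}$. Thus $M_n$ converges to a single limit $M$.

Comparing $M_{kn}$ with $M_n$ shows that $M$ is invariant under the flow of Step 3 at the times $-\frac12\log k$, $k\in\mathbb N$. These times generate a dense subgroup of $\mathbb R$, so $M$ is invariant at all times. Hence $M^\pm(A\times[0,z])=z^\alpha M^\pm(A\times[0,1])$. Also $M\neq0$, because the limit for $v=1$ is not constant. This is (5).

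*Every limit occurs.* By rescaling $a_n$ we may assume that $m:=m_+\otimes\delta_1+m_-\otimes\delta_{-1}$ is a probability measure. Set
$$a(\varepsilon):=\varepsilon^\alpha e^{-\sqrt{\log(1/\varepsilon)}},\qquad\varepsilon_k:=e^{-\sqrt k},\qquad p_k:=a(\varepsilon_k)-a(\varepsilon_{k+1}).$$
Then $p_k\le Ck^{-1/2}a(\varepsilon_k)$ and $\sqrt{p_k}\le e^{-k^{1/4}/2}$. Let $(u_k',\iota_k)$ be i.i.d. with law $m$. The weights $p_k/a(\varepsilon_l)$, $k\ge l$, sum to one, and their squares sum to $O(l^{-1/2})$. By Hoeffding's inequality and the Borel–Cantelli lemma, we can fix a realization for which
$$a(\varepsilon_l)^{-1}\sum_{k\ge l}p_k\,\delta_{(u_k',\iota_k)}\longrightarrow m\quad\text{weakly as }l\to\infty.$$

For $k\ge k_0$, choose successively points $u_k$ with $|u_k-u_k'|\le1/k$, and put $v_k:=u_k+\iota_k\varepsilon_k$. We require $u_k$ to have distance at least $2k^{-3}$ from all earlier $u_j$ and $v_j$. This is possible because the excluded set has length at most $8k^{-2}$. If $k_0$ is large, all points lie in a compact subset of $(0,1)$, and
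$$|u_j-v_k|\ge(j\vee k)^{-3}\quad\text{for }j\ne k.$$
With $b:=\sum_{k\ge k_0}\sqrt{p_k}$, define
$$g:=b^{-1}\sum_{k\ge k_0}\sqrt{p_k}\,\mathbb 1_{[v_k,1]},\qquad\mu:=b\sum_{k\ge k_0}\sqrt{p_k}\,\delta_{u_k},\qquad F^\leftarrow(u):=\mu((0,u)).$$
This pair is trimmed. In the measure $|g(u\pm\varepsilon)-g(u)|\,\mu(du)$, the pairs $(u_j,v_k)$ with $j\ne k$ have total mass at most $2b\sum_{k\ge\varepsilon^{-1/3}}\sqrt{p_k}=o(a(\varepsilon))$. The pairs with $j=k$ give
$$\sum_{k\ge l,\ \iota_k=\pm1}p_k\,\delta_{u_k},$$
where $l$ satisfies $\varepsilon_l\le\varepsilon\le\varepsilon_{l-1}$. Since $a(\varepsilon_l)\sim a(\varepsilon)$ and $a(z\varepsilon)\sim z^\alpha a(\varepsilon)$, relation (5) holds with $a_n=a(n^{-1/2})$. □

### 4.4 Proof of Theorem 2.3

*(b) implies (a).* For $n/4\le m\le n$ we have $0\le d_{m,1}\le d_{n,2}$. Hence $a_m\le3a_n$ for large $n$, and iteration gives (8). Also $\|D_{n,1}\|=O(a_n)$ by (L$_I$). Lemma 4.4 now yields $a_m/a_n\to t^{-1/2}$ for $m=\lfloor nt\rfloor$, and
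$$\Phi_m(\xi_m)/a_n=t^{-1/2}a_n^{-1}\int d_{n,1}\,\xi_m\,d\mu+o_{\mathbb P}(1).$$
The leading term is a centered Gaussian process whose covariance tends to $1/(t\vee t')$. Lemma 4.1 gives (a).

*(a) implies (E).* Fix $L\in\mathbb N$, $\varepsilon>0$ and $\eta\in(0,1/2)$. Let $T$ be the measure-preserving map that exchanges, by translation, the intervals $(0,\frac1{Ln})$ and $R:=(\frac Ln,\frac Ln+\frac1{Ln})$. Apply $T$ to those $U_i$ with $\lfloor n(1-\eta)\rfloor<i\le n$. Let $\tilde G_n$ and $\tilde\Delta_n$ belong to the new sample.

Both samples are i.i.d. uniform, and they share $\Delta_{\lfloor n(1-\eta)\rfloor}$. The variance of $Y(1)-Y(1-\eta)$ is $\eta/(1-\eta)\le2\eta$. Therefore
$$\limsup_n\mathbb P\big(|\tilde\Delta_n-\Delta_n|>2\varepsilon a_n\big)\le4e^{-\varepsilon^2/(4\eta)}.$$
Consider the event that exactly $L$ of $U_1,\dots,U_n$ are smaller than $\frac Ln+\frac1{Ln}$, and that all of these lie in $R$ and have indices above $\lfloor n(1-\eta)\rfloor$. Its probability tends to $e^{-L-1/L}(\eta/L)^L/L!$, which exceeds the previous bound for small $\eta$.

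On this event $\tilde G_n\ge G_n$ everywhere, while $G_n=0$ and $\tilde G_n=L/n$ on $[\frac1{Ln},\frac Ln]$. So $\tilde\Delta_n-\Delta_n$ is at least the first term of $e_n(L)$. That term is therefore at most $2\varepsilon a_n$ for large $n$. The second term is treated symmetrically.

*(a) implies the rest of (b).* As in Section 4.2, (8) holds, so Lemmas 4.1–4.3 apply. By uniform integrability, the means, variances and covariances of the variables $\Phi_m(\xi_m)/a_m$ converge to those of their limits. This gives (B$_I$).

Set $x_k:=\|f_{n,k}\|_k/a_n$ and $y_k:=\|f_{4n,k}\|_k/a_{4n}$ for $k\ge1$. Then $\sum x_k^2\to1$ and $\sum y_k^2\to1$. The correlation of $Y(1)$ and $Y(4)$ is $1/2$, so
$$\tfrac12+o(1)\le\sum_{k\ge1}2^{-k}x_ky_k\le\tfrac12+o(1)-\tfrac18\sum_{k\ge2}x_k^2.$$
By (7), it follows that $\|f_{n,1}\|\sim a_n$ and $\|f_{n,k}\|=o(a_n)$ for $k\ge2$.

Let $q_n(z):=(d_{n,z}-zf_{n,1})/a_n$. By (9), $\mathbb E\|q_n(Z)\|^2$ is bounded. We have shown that $\|\mathbb E[q_n(Z)h(Z)]\|\to0$ for $h=H_k$, $k\ge1$. By density, this holds for every centered $h\in L^2(\varphi)$. Thus the Lebesgue averages of $q_n$ over any two fixed intervals differ by $o(1)$ in seminorm.

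Fix $\eta>0$, and let $A_n(z)$ be the average of $d_{n,y}/a_n$ over $y\in[z,z+\eta]$. Then
$$\|A_n(z)-A_n(z')-(z-z')f_{n,1}/a_n\|\to0\quad\text{for all }z,z'.$$
Pointwise in $u$ we have $A_n(z-\eta)\le d_{n,z}/a_n\le A_n(z)$. Hence $\|A_n(z)-d_{n,z}/a_n\|\le\eta+o(1)$. Using this at $z$ and at $0$, where $d_{n,0}=0$, we obtain $\limsup_n\|q_n(z)\|\le2\eta$. So $\|q_n(z)\|\to0$ for every $z$. This gives (L$_I$) and $\|d_{n,1}\|\sim a_n$.

*(c) implies (a) for concave $g$.* Let $\Delta_l'$ be the error computed from $X_{m+1},\dots,X_{m+l}$. By concavity and (4),
$$(m+l)\Delta_{m+l}\ge m\Delta_m+l\Delta_l'.$$
Set $b_n:=n^2a_n^2$, let $m,l\to\infty$, and divide both sides by the square root of $\max\{b_{m+l},b_m+b_l\}$. Every joint limit point is an ordered pair of centered normal variables, possibly degenerate. Such variables coincide almost surely. Therefore $b_{m+l}\sim b_m+b_l$, and the two sides differ by $o_{\mathbb P}(\sqrt{b_{m+l}})$.

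In particular, $b_{kl}\sim kb_l$ for fixed $k$, and $\liminf b_{m+l}/b_m\ge1$. Take $l=\lfloor n/q\rfloor$ with $q$ large and fixed. These two facts place all limit points of $b_{\lfloor nt\rfloor}/b_l$ in $[qt-2,qt+2]$. Letting $q\to\infty$ gives $b_{\lfloor nt\rfloor}/b_n\to t$. So the increments of $\lfloor nt\rfloor\Delta_{\lfloor nt\rfloor}/(na_n)$ converge jointly to those of $W$, which is (a). The converse implication is trivial. □

## A Auxiliary results

**Theorem A.1** ([3]) *For each $n$, the uniform empirical df $G_n$ can be coupled with a Brownian bridge $B_n$ so that, for all $\lambda>0$ and $0\le\nu<1/4$,*
$$\sup_{\lambda/n\le u\le1-\lambda/n}\frac{n^\nu\,|\sqrt n\,(G_n(u)-u)-B_n(u)|}{(u(1-u))^{1/2-\nu}}=O_{\mathbb P}(1).$$

**Theorem A.2** (see [7]) *If $Z,Z'$ are jointly normal and standard with correlation $\varrho\ge0$, then $\mathbb E[H_k(Z)H_l(Z')]=\varrho^k\mathbb 1_{\{k=l\}}$. Consequently, for $f,h\in L^2(\varphi)$,*
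$$|\operatorname{Cov}(f(Z),h(Z'))|\le\varrho\sqrt{\operatorname{Var}f(Z)\,\operatorname{Var}h(Z')}. \tag{14}$$
*On the sum of the first $l$ Wiener chaoses, the $L^4$ norm is at most a constant depending only on $l$ times the $L^2$ norm.*

*The Cameron–Martin norm of the Gaussian process with covariance $e^{-|s-s'|}$ on $\mathbb R$ is given by $|h|^2=\frac12\int(h^2+h'^2)\,ds$. The law of the process shifted by $h$ has a density with respect to the original law, and this density has second moment $e^{|h|^2}$.*

**Theorem A.3** ([2, Theorems 1.9.5 and 1.5.6]) *Let $a_n>0$, and suppose that $a_{\lfloor nt\rfloor}/a_n$ has a limit in $(0,\infty)$ for every $t>0$. Then $x\mapsto a_{\lfloor x\rfloor}$ is regularly varying, and (8) holds.*

**Theorem A.4** ([6, Chapter 1], [13, Chapters 1–2]) *A continuous flow on a nonempty compact metric space has a point $x$ with $x_{\tau_j}\to x$ for some $\tau_j\to\infty$.*

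*A continuous function from $\mathbb R$ to a Banach space is almost periodic if its translates form a relatively compact set in the uniform norm. All its Fourier–Bohr coefficients then exist, and they determine the function.*
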